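\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\rP}{r_{\mathrm{PEL}}}
\newcommand{\lP}{\ell_{\mathrm{PEL}}}
\newcommand{\thM}{\hat{\theta}_{\mathrm{MCP}}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\pto}{\stackrel{P}{\rightarrow}}

\title{A Short Proof of the Chi-Squared Limit for Model-Calibrated Pseudo-Empirical Likelihood in Causal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudo-empirical likelihood (PEL) combines estimated propensity scores with fitted outcome models to give confidence intervals for an average treatment effect. Huang, Wu and Zeng (2024) showed that the model-calibrated PEL ratio statistic has a scaled chi-squared limit when the propensity score model is correct. We give a short proof of their theorem. The statistic is a difference of two minimum divergences, and each is bounded from both sides by one explicit least-squares vector, used with its two signs. The proof needs no Lagrange multiplier equation and no asymptotic property of the point estimator. It also dispenses with the condition on second derivatives of the outcome models. A closed form for the scaling constant and the asymptotic normality of the estimator follow as corollaries.
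\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62G20; secondary 62G10.

\noindent\textbf{Keywords and phrases:} Average treatment effect, model calibration, pseudo-empirical likelihood, regression weights, Wilks' theorem.

\tableofcontents

\section{Introduction}

In an observational study, treated and untreated subjects may differ in covariates that also affect the outcome. Weighting by inverse propensity scores removes this imbalance when all confounders are measured \citep{RR1983}, and outcome regression can be added to gain precision and robustness \citep{RRZ1994}. Empirical likelihood \citep{Owen1988,Owen2001} can accommodate both devices. The weights enter the objective function, as in the pseudo-empirical likelihood (PEL) of \citet{CS1999} and \citet{WR2006}, and the fitted outcomes enter through model-calibration constraints \citep{WS2001}.

\citet{HWZ2024} developed this approach for the average treatment effect (ATE). Their main result, Theorem~4, gives a scaled $\chi^2_1$ limit for the model-calibrated PEL ratio statistic. Its proof follows \citet{QL1994}. It bounds the Lagrange multiplier, uses the root-$n$ consistency of the point estimator, linearizes the stationarity equations in both unknowns, inverts the resulting $5\times5$ system, and then expands the likelihood at two points.

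Several general methods give a quadratic approximation to empirical likelihood with equal weights. \citet{HMV2009} allow estimated nuisance parameters. \citet[Section~5]{PS2013} obtain deterministic inequalities by verifying the convex hull condition and bounding the multiplier. \citet{DGN2021} and \citet{N2026} work directly with the probabilities, the latter starting from the least-squares solution. The closest precedent for our argument is \citet{RamRamdas2026}. For a scalar mean, they bound the minimum divergence above by an affine tilt of the empirical distribution and below by a variational inequality, with a separate expansion for each bound.

This paper proves the theorem of \citet{HWZ2024} from a weighted, multivariate form of that two-sided idea. We use the same centred vector $v$ on both sides: the factors $1-v_j$ give the upper bound and the factors $1+v_j$ give the lower bound. One scalar inequality then controls both, and the upper bound also shows that the constraints can be met. The estimator is removed from the problem by noting that maximization over the ATE deletes one constraint. Such comparisons of nested constraints are familiar from empirical likelihood with side information \citep{Owen2001,WR2006}. What remains is a calculation of two weighted moments, which we give in full.

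Section~\ref{s2} fixes the setting. Section~\ref{s3} rewrites the statistic and states the two-sided bound, and Section~\ref{s4} states the limit theorem and its corollaries. Section~\ref{s5} contains some remarks. The regularity conditions and the proofs are in Section~\ref{s6}.

\section{The Causal Inference Framework}\label{s2}

\subsection{Potential outcomes and the propensity score model}

Let $(x_j,T_j,Y_{1j},Y_{0j})$, $j=1,\dots,n$, be independent copies of $(x,T,Y_1,Y_0)$. Here $x$ is a covariate vector and $T\in\{0,1\}$ is the treatment. The potential outcome $Y_{ij}$ is observed for $j$ in $\cS_i=\{j:T_j=i\}$. Put $\mu_i=\E(Y_i)$. The true ATE is $\theta^0=\mu_1-\mu_0$. We assume the following throughout.
\begin{description}
\item[A1.] Given $x$, the treatment $T$ is independent of $(Y_1,Y_0)$.
\item[A2.] The logistic model is correct: $\tau=P(T=1\mid x)=\{1+\exp(-\tx^\top\alpha^0)\}^{-1}$, where $\tx=(1,x^\top)^\top$.
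\end{description}
The score and information for $\alpha$ are $s=(T-\tau)\tx$ and $\cI=\E(ss^\top)$. Let $\hat\alpha$ be the maximum likelihood estimator and $\hat\tau$ the fitted propensity score. We write $\Pn f=n^{-1}\sum_{j=1}^nf_j$, also when $f$ involves estimated parameters.

\subsection{Inverse probability weights and fitted values}

Let $\omega_1=T/\tau$ and $\omega_0=(1-T)/(1-\tau)$, so that
\begin{equation}\label{unbiased}
\E(\omega_i\mid x,Y_1,Y_0)=1 .
\end{equation}
Define $\hat\omega_i$ in the same way from $\hat\tau$. The normalized weights are $\tilde a_{ij}=\hat\omega_{ij}/(n\Pn\hat\omega_i)$, $j\in\cS_i$.

Each group has a working outcome model $m_i(x,\beta_i)$, which may be misspecified, and an estimator $\hat\beta_i$ with probability limit $\beta_i^*$. Put $\hat m_i=m_i(x,\hat\beta_i)$ and $m_i^*=m_i(x,\beta_i^*)$. Their centred versions are
\[
\hat u_i=\hat m_i-\Pn\hat m_i \quad\text{and}\quad u_i=m_i^*-\E(m_i^*).
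\]

\section{The PEL Ratio as a Difference of Divergences}\label{s3}

\subsection{The model-calibrated PEL ratio statistic}

For positive $p_{ij}$, the PEL function is $\lP(p)=(n/2)\sum_{i=0}^1\sum_{j\in\cS_i}\tilde a_{ij}\log p_{ij}$. The normalization, parameter and calibration constraints are
\begin{align}
&\textstyle\sum_{j\in\cS_i}p_{ij}=1,\quad i=0,1,\tag{C1}\\
&\textstyle\sum_{j\in\cS_1}p_{1j}Y_{1j}-\sum_{j\in\cS_0}p_{0j}Y_{0j}=\theta,\tag{C2}\\
&\textstyle\sum_{j\in\cS_i}p_{ij}\hat u_{ij}=0,\quad i=0,1.\tag{C3}
\end{align}
Whenever the constraints can be met, a maximizer exists and is unique, because $\lP$ is strictly concave and tends to $-\infty$ at the boundary of the simplex. Let $\lP(\theta)$ be the maximum under (C1)--(C3), with value $-\infty$ if there is no feasible point. The estimator $\thM$ is the left side of (C2) at the maximizer under (C1) and (C3) alone. The ratio function is
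\[
\rP(\theta)=\lP(\theta)-\lP(\thM).
\]
These quantities may be given arbitrary values when they are undefined. The proof shows that this event has probability tending to zero.

We stack the constraints as \citet{HWZ2024} do. For $j\in\cS_i$, put $b_j=\tilde a_{ij}/2$, $q_j=p_{ij}/2$ and
\begin{equation}\label{g}
g_j(\theta)=
\begin{cases}
(\phantom{-}1/2,\ \hat u_{1j},\ \phantom{-}\hat u_{1j},\ \phantom{-}2Y_{1j}-\theta)^\top, & j\in\cS_1,\\
(-1/2,\ \hat u_{0j},\ -\hat u_{0j},\ -2Y_{0j}-\theta)^\top, & j\in\cS_0.
\end{cases}
\end{equation}
A superscript $\circ$ will denote the first three coordinates of a vector, or the leading $3\times3$ block of a matrix. Given $\sum_jq_j=1$, the equation $\sum_jq_jg_j^\circ=0$ is equivalent to (C1) and (C3), and the fourth coordinate of $\sum_jq_jg_j(\theta)=0$ adds (C2).

For an array of vectors $z=(z_1,\dots,z_n)$, define the minimum divergence
\[
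D(z)=\inf\Big\{2\sum_jb_j\log(b_j/q_j):\ q_j>0,\ \sum_jq_j=1,\ \sum_jq_jz_j=0\Big\}.
\]
The maximizer under (C1) and (C3) satisfies (C2) at $\theta=\thM$ by definition. Hence $\lP(\thM)$ is the maximum with (C2) deleted. Since $\lP(p)=n\sum_jb_j\log(2q_j)$, we obtain, whenever $D(g^\circ)<\infty$,
\begin{equation}\label{diff}
-2\rP(\theta)=nD\{g(\theta)\}-nD(g^\circ).
\end{equation}

\subsection{A two-sided bound}

The following inequality is deterministic. Its proof is in Section~\ref{pL1}.

\begin{lemma}\label{L1}
Let $b_1,\dots,b_n$ be positive with sum one, and let $z_1,\dots,z_n\in\mathbb R^k$. Put $\bar z=\sum_jb_jz_j$, and suppose that $\Sigma=\sum_jb_j(z_j-\bar z)(z_j-\bar z)^\top$ is nonsingular. Define
\[
Q=\bar z^\top\Sigma^{-1}\bar z,\qquad v_j=\bar z^\top\Sigma^{-1}(z_j-\bar z),\qquad \varepsilon=\max_j|v_j| .
\]
If $\varepsilon<1$, then the constraints defining $D(z)$ can be met, and
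\[
|D(z)-Q|\le\frac{\varepsilon}{1-\varepsilon}\,Q .
\]
\end{lemma}

The feasible point used in the proof, $q_j=b_j(1-v_j)$, is the set of linear calibration weights of \citet{DS1992}.

\section{The Limiting Distribution of the PEL Ratio}\label{s4}

\subsection{Weighted moments of the constraints}

Write $g_j=g_j(\theta^0)$ and $\bar g=\sum_jb_jg_j$. Let $G_1$ and $G_0$ be the two vectors in \eqref{g}, with $(u_i,Y_i,\theta^0)$ in place of $(\hat u_{ij},Y_{ij},\theta)$. Put
\[
W=\tfrac12\E(G_1G_1^\top+G_0G_0^\top),\qquad \Gamma=(0,0,0,-1)^\top,\qquad \sigma=(\Gamma^\top W^{-1}\Gamma)^{-1}.
\]
For a square-integrable $f$, let $f^\perp=f-\E(fs^\top)\cI^{-1}s$ be its residual after projection on the score. With $\zeta_i=(\omega_i-1)u_i$, set
\[
h=\Big(0,\ \frac{\zeta_1^\perp+\zeta_0^\perp}{2},\ \frac{\zeta_1^\perp-\zeta_0^\perp}{2},\ \{\omega_1(Y_1-\mu_1)-\omega_0(Y_0-\mu_0)\}^\perp\Big)^\top,
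\qquad \Omega=\E(hh^\top).
\]
This is the vector $h_j$ of \citet[Section~4.2]{HWZ2024} in shorter notation. The next lemma shows that $W$ and $\Omega$ are the limiting matrices used there. Conditions H1--H5 are listed in Section~\ref{RC}.

\begin{lemma}\label{L2}
Under A1, A2 and H1--H5,
\begin{itemize}
\item[(i)] $\bar g=\Pn h+o_p(n^{-1/2})$, and hence $\sqrt n\,\bar g\dto N(0,\Omega)$;
\item[(ii)] $\sum_jb_jg_jg_j^\top\pto W$ and $\max_j\|g_j\|=o_p(n^{1/2})$.
\end{itemize}
\end{lemma}

\subsection{The scaled chi-squared limit}

Let $M=\sigma\,\Omega^{1/2}W^{-1}\Gamma\Gamma^\top W^{-1}\Omega^{1/2}$ and $\delta=\operatorname{tr}(M)$. The rank of $M$ is at most one, so $\delta$ is its unique non-zero eigenvalue unless $M=0$.

\begin{theorem}[\citealp{HWZ2024}, Theorem~4]\label{T}
Under A1, A2 and H1--H5, and whether or not the outcome models are correct,
\[
-2\rP(\theta^0)\dto\delta\chi^2_1 .
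\]
\end{theorem}

The proofs of Lemma~\ref{L2} and Theorem~\ref{T} are in Sections~\ref{pL2} and~\ref{pT}.

\subsection{The scaling constant and the point estimator}

Let $B_i=\E(Y_iu_i)/\E(u_i^2)$ and $e_i=Y_i-\mu_i-B_iu_i$, and put
\[
\psi=\omega_1e_1-\omega_0e_0+B_1u_1-B_0u_0,\qquad V=\Var(\psi^\perp).
\]

\begin{corollary}\label{Cor}
Under the conditions of Theorem~\ref{T},
\begin{itemize}
\item[(i)] $\sigma=2\E(e_1^2+e_0^2)$ and $\delta=V/\sigma$;
\item[(ii)] $\sqrt n(\thM-\theta^0)\dto N(0,V)$.
\end{itemize}
\end{corollary}

Part (ii) is Theorem~3 of \citet{HWZ2024}. Their proof of the ratio limit rests on the expansion behind that theorem, whereas here it is a consequence. The corollary is proved in Section~\ref{pC} and is not needed for Theorem~\ref{T}.

\section{Additional Remarks}\label{s5}

All of the optimization theory used for Theorem~\ref{T} is in \eqref{diff} and Lemma~\ref{L1}. Lemma~\ref{L2} concerns only weighted averages. Its conclusions are also inputs to the original proof, where they are stated without a detailed derivation.

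The same lemmas cover the statistic without calibration. Apply Lemma~\ref{L1} to the first and fourth coordinates of $g_j$. The first coordinate of $\bar g$ is zero, and $W_{44}-W_{14}^2/W_{11}=2\{\Var(Y_1)+\Var(Y_0)\}$. The limit is therefore $\chi_1^2$ multiplied by $\Omega_{44}/[2\{\Var(Y_1)+\Var(Y_0)\}]$, as in Theorem~1 of \citet{HWZ2024}. We do not revisit the estimation of the scaling constants or the bootstrap procedure of that paper.

\section{Appendix}\label{s6}

\subsection{Regularity conditions and standard facts}\label{RC}

For $i=0,1$ we assume the following.
\begin{description}
\item[H1.] The variables $Y_i$, $m_i^*$ and $\|x\|$ have finite second moments.
\item[H2.] On a closed ball $N_i$ centred at $\beta_i^*$, the function $m_i(x,\cdot)$ has a continuous gradient $\dot m_i$, and $\|\dot m_i(x,\beta)\|\le L_i(x)$ with $\E\{L_i(x)\}<\infty$.
\item[H3.] The propensity score $\tau$ is bounded away from $0$ and $1$.
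\item[H4.] $\hat\beta_i-\beta_i^*=O_p(n^{-1/2})$.
\item[H5.] The matrices $\cI$ and $W$ are nonsingular.
\end{description}

These are the assumptions of \citet{HWZ2024}. Conditions H1, H2 and H3 are their R2--R3, R4 and R6. Condition H4 is assumed in their Section~7.3, and their formulas invert both matrices in H5. Their R1 follows from H3, and their R5, on second derivatives, is not needed.

The bound in their R4 is written with $\beta$ as an argument. We read it as uniform near $\beta_i^*$, as their Taylor expansions require. A bound at $\beta_i^*$ alone would not control the fitted values: for scalar $\beta$, adding $(\beta-\beta_i^*)^3f(x)$ to the model changes neither its value nor its first two derivatives at $\beta_i^*$, however heavy the tails of $f$.

Besides the law of large numbers and the central limit theorem, we use three textbook facts about independent, identically distributed observations.
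\begin{description}
\item[F1.] If $\E(f^2)<\infty$, then $\max_{j\le n}|f_j|=o_p(n^{1/2})$ \citep[Lemma~11.2]{Owen2001}.
\item[F2.] If $f(\beta)$ is continuous on a compact set and $\E\sup_\beta\|f(\beta)\|<\infty$, then $\sup_\beta\|\Pn f(\beta)-\E f(\beta)\|\pto0$ \citep[Lemma~2.4]{NM1994}.
\item[F3.] In a correct logistic model with $\E\|x\|^2<\infty$ and $\cI$ nonsingular, $\hat\alpha$ exists with probability tending to one, and $\hat\alpha-\alpha^0=\cI^{-1}\Pn s+o_p(n^{-1/2})$. This is the usual maximum likelihood expansion, the log-likelihood being concave and $\|\tx\|$-Lipschitz in $\alpha$ (\citealp[Theorem~2.7]{NM1994}; \citealp[Theorem~5.39]{vdV1998}).
\end{description}

\subsection{Proof of Lemma~\ref{L1}}\label{pL1}

\begin{proof}
The definition of $v_j$ gives
\[
\sum_jb_jv_j=0,\qquad \sum_jb_jv_j^2=Q,\qquad \sum_jb_jv_jz_j=\bar z .
\]
For $|t|\le\varepsilon$ we have $t-\log(1+t)=\int_0^ty(1+y)^{-1}dy\le t^2/\{2(1-\varepsilon)\}$. Averaging over $t=\pm v_j$ gives, for either sign,
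\begin{equation}\label{pm}
-2\sum_jb_j\log(1\pm v_j)\le\frac{Q}{1-\varepsilon}.
\end{equation}
The point $q_j=b_j(1-v_j)$ is feasible, so $D(z)\le Q/(1-\varepsilon)$.

Conversely, every feasible $q$ satisfies $\sum_jq_jv_j=-Q$. Since $\log y\le y-1$,
\[
\sum_jb_j\log\frac{q_j(1+v_j)}{b_j}\le\sum_jq_j(1+v_j)-1=-Q .
\]
Together with \eqref{pm}, this gives $D(z)\ge2Q-Q/(1-\varepsilon)$.
\end{proof}

\subsection{Proof of Lemma~\ref{L2}}\label{pL2}

\begin{proof}
\emph{(1) The estimated weights.}
Put $\Delta=\hat\alpha-\alpha^0$ and $t_j=\tx_j^\top\Delta$. By F1 and F3, $\max_j|t_j|=o_p(1)$. The logistic form gives the identities
\[
\hat\omega_{1j}=\omega_{1j}\{1+(1-\tau_j)(e^{-t_j}-1)\},\qquad
\hat\omega_{0j}=\omega_{0j}\{1+\tau_j(e^{t_j}-1)\}.
\]
Fix a group $i$ and drop it from the notation. In either group,
\[
\hat\omega_j=\omega_j\{1-(1+\eta_j)s_j^\top\Delta\},\qquad \max_j|\eta_j|=o_p(1).
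\]
As $\omega$ is bounded, $\max_j|\hat\omega_j-\omega_j|=o_p(1)$. By \eqref{unbiased}, it follows that
\begin{equation}\label{lln}
\Pn(\hat\omega f)\pto\E(f)\quad\text{for every integrable } f=f(x,Y_1,Y_0).
\end{equation}
If $f$ is square-integrable, then $\omega fs$ is integrable, and F3 gives
\begin{equation}\label{lin}
\Pn(\hat\omega f)=\Pn(\omega f)-\{\E(\omega fs^\top)+o_p(1)\}\Delta=\Pn(\omega f)^\perp+o_p(n^{-1/2}).
\end{equation}

\emph{(2) The fitted values.}
Put $d=\hat m-m^*$. With probability tending to one, $\hat\beta\in N$, and then $|d_j|\le L(x_j)\|\hat\beta-\beta^*\|$. Applying F1 to $L^{1/2}$ and using H4, we get
\begin{equation}\label{dd}
\Pn|d|=O_p(n^{-1/2}),\qquad \max_j|d_j|=o_p(n^{1/2}),\qquad\text{and hence}\quad \Pn d^2=o_p(1).
\end{equation}
The vector $(\omega-1)\dot m(x,\beta)$ has mean zero for every $\beta\in N$. The mean value theorem and F2 therefore give
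\[
|\Pn\{(\omega-1)d\}|\le\|\hat\beta-\beta^*\|\sup_{\beta\in N}\|\Pn\{(\omega-1)\dot m(x,\beta)\}\|=o_p(n^{-1/2}).
\]
Replacing $\omega$ by $\hat\omega$ on the left costs at most $\max_j|\hat\omega_j-\omega_j|\,\Pn|d|=o_p(n^{-1/2})$.

Now $\hat u=u+d-c$, where $c=\Pn(u+d)=O_p(n^{-1/2})$. Since $\Pn\hat u=0$,
\begin{equation}\label{uu}
\begin{aligned}
\Pn(\hat\omega\hat u)&=\Pn\{(\hat\omega-1)u\}+\Pn\{(\hat\omega-1)d\}-c\,\Pn(\hat\omega-1)\\
&=\Pn\zeta^\perp+o_p(n^{-1/2}).
\end{aligned}
\end{equation}
The last step uses \eqref{lln}, \eqref{lin} and $u^\perp=u$, which holds because $\E(s\mid x)=0$.

\emph{(3) The two conclusions.}
Restore the index $i$, and put
\[
U_i=\frac{\Pn(\hat\omega_i\hat u_i)}{\Pn\hat\omega_i},\qquad
R_i=\frac{\Pn\{\hat\omega_i(Y_i-\mu_i)\}}{\Pn\hat\omega_i}.
\]
By \eqref{g}, $\bar g=(0,(U_1+U_0)/2,(U_1-U_0)/2,R_1-R_0)^\top$. The numerators are given by \eqref{uu} and \eqref{lin}. Their leading terms average centred variables with finite variance, and the denominators tend to one. This proves (i).

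For $j\in\cS_i$ we have $\|g_j-G_{ij}\|=\sqrt2\,|d_{ij}-c_i|$. Thus \eqref{dd} and F1 give $\max_j\|g_j\|=o_p(n^{1/2})$. Since $\max_jnb_j=O_p(1)$, \eqref{dd} also gives $\sum_i\sum_{j\in\cS_i}b_j\|g_j-G_{ij}\|^2=o_p(1)$. Finally, $\sum_i\sum_{j\in\cS_i}b_jG_{ij}G_{ij}^\top\pto W$ by \eqref{lln}. The Cauchy--Schwarz inequality completes the proof of (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{T}}\label{pT}

\begin{proof}
Apply Lemma~\ref{L1} to $z=g$. By Lemma~\ref{L2}, $\Sigma\pto W$, $nQ=O_p(1)$, and
\[
\varepsilon\le2\|\bar g\|\,\|\Sigma^{-1}\|\max_j\|g_j\|=o_p(1).
\]
So the constraints can be met with probability tending to one, and $nD(g)=n\bar g^\top W^{-1}\bar g+o_p(1)$. The same argument applies to $g^\circ$, because $W^\circ$ is positive definite.

We subtract the two expansions using the partitioned inverse identity
\[
W^{-1}-\begin{pmatrix}(W^\circ)^{-1}&0\\0&0\end{pmatrix}=\sigma W^{-1}\Gamma\Gamma^\top W^{-1}.
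\]
To check it, note that both sides annihilate the first three columns of $W$ and send $\Gamma$ to $W^{-1}\Gamma$, and that these four vectors form a basis. Then \eqref{diff} becomes
\begin{equation}\label{final}
-2\rP(\theta^0)=n\sigma(\Gamma^\top W^{-1}\bar g)^2+o_p(1).
\end{equation}
By Lemma~\ref{L2}(i), $\sqrt{n\sigma}\,\Gamma^\top W^{-1}\bar g$ has a centred normal limit with variance $\sigma\Gamma^\top W^{-1}\Omega W^{-1}\Gamma=\operatorname{tr}(M)=\delta$.
\end{proof}

\subsection{Proof of Corollary~\ref{Cor}}\label{pC}

\begin{proof}
(i) If $u_1=0$ or $u_0=0$ almost surely, then $W$ annihilates $(0,1,1,0)^\top$ or $(0,1,-1,0)^\top$, respectively. So H5 ensures that $B_1$ and $B_0$ are defined. Put
\[
\gamma=(-2\mu_1-2\mu_0,\ B_0-B_1,\ -B_0-B_1,\ 1)^\top .
\]
Substitution gives $\gamma^\top G_1=2e_1$, $\gamma^\top G_0=-2e_0$ and $\gamma^\top h=\psi^\perp$. Since $e_i$ is orthogonal to $1$ and $u_i$,
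\[
W\gamma=\E(G_1e_1)-\E(G_0e_0)=-2\E(e_1^2+e_0^2)\,\Gamma .
\]
As $\Gamma^\top\gamma=-1$, this yields $\sigma=2\E(e_1^2+e_0^2)$ and $\sigma W^{-1}\Gamma=-\gamma$. Hence $\delta=\gamma^\top\Omega\gamma/\sigma=V/\sigma$.

(ii) Put $\tilde\theta=\theta^0+\gamma^\top\bar g$, so that $\sqrt n(\tilde\theta-\theta^0)\dto N(0,V)$. Let $\theta_n=\theta^0+O_p(n^{-1/2})$. Passing from $\theta^0$ to $\theta_n$ adds $(\theta_n-\theta^0)\Gamma$ to every $g_j$. This leaves the centred vectors unchanged and keeps the mean of order $n^{-1/2}$. The derivation of \eqref{final} therefore gives
\[
-2\rP(\theta_n)=n(\theta_n-\tilde\theta)^2/\sigma+o_p(1).
\]
We finish with the usual convexity argument \citep{HP1993}. Fix $t>0$. With probability tending to one, $-2\rP$ is larger at both points $\tilde\theta\pm tn^{-1/2}$ than at $\tilde\theta$. The function $-2\rP$ is convex, because $\lP(p)$ is concave and the constraints are linear in $(p,\theta)$. Its minimizer $\thM$ must then lie between the two points. Hence $\thM=\tilde\theta+o_p(n^{-1/2})$.
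\end{proof}

\begin{thebibliography}{99}

\bibitem[Chen and Sitter(1999)]{CS1999}
Chen, J. and Sitter, R.~R. (1999). A pseudo empirical likelihood approach to the effective use of auxiliary information in complex surveys. \emph{Statistica Sinica}, 9:385--406.

\bibitem[Deville and S\"arndal(1992)]{DS1992}
Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{Journal of the American Statistical Association}, 87:376--382.

\bibitem[Duchi et~al.(2021)]{DGN2021}
Duchi, J., Glynn, P., and Namkoong, H. (2021). Statistics of robust optimization: A generalized empirical likelihood approach. \emph{Mathematics of Operations Research}, 46:946--969.

\bibitem[Hjort et~al.(2009)]{HMV2009}
Hjort, N.~L., McKeague, I.~W., and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. \emph{The Annals of Statistics}, 37:1079--1111.

\bibitem[Hjort and Pollard(1993)]{HP1993}
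Hjort, N.~L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, arXiv:1107.3806.

\bibitem[Huang et~al.(2024)]{HWZ2024}
Huang, J., Wu, C., and Zeng, L. (2024). Pseudo-empirical likelihood methods for causal inference. arXiv:2401.06919.

\bibitem[Namkoong(2026)]{N2026}
Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

\bibitem[Newey and McFadden(1994)]{NM1994}
Newey, W.~K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, volume~4, pages 2111--2245. Elsevier.

\bibitem[Owen(1988)]{Owen1988}
Owen, A.~B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika}, 75:237--249.

\bibitem[Owen(2001)]{Owen2001}
Owen, A.~B. (2001). \emph{Empirical Likelihood}. Chapman \& Hall/CRC.

\bibitem[Peng and Schick(2013)]{PS2013}
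Peng, H. and Schick, A. (2013). Empirical likelihood approach to goodness of fit testing. \emph{Bernoulli}, 19:954--981.

\bibitem[Qin and Lawless(1994)]{QL1994}
Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. \emph{The Annals of Statistics}, 22:300--325.

\bibitem[Ram and Ramdas(2026)]{RamRamdas2026}
Ram, A. and Ramdas, A. (2026). An asymptotic law of the iterated logarithm for $\mathrm{KL}_{\inf}$. arXiv:2602.05259.

\bibitem[Robins et~al.(1994)]{RRZ1994}
Robins, J.~M., Rotnitzky, A., and Zhao, L.~P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89:846--866.

\bibitem[Rosenbaum and Rubin(1983)]{RR1983}
Rosenbaum, P.~R. and Rubin, D.~B. (1983). The central role of the propensity score in observational studies for causal effects. \emph{Biometrika}, 70:41--55.

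\bibitem[van~der Vaart(1998)]{vdV1998}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wu and Rao(2006)]{WR2006}
Wu, C. and Rao, J.~N.~K. (2006). Pseudo-empirical likelihood ratio confidence intervals for complex surveys. \emph{Canadian Journal of Statistics}, 34:359--375.

\bibitem[Wu and Sitter(2001)]{WS2001}
Wu, C. and Sitter, R.~R. (2001). A model-calibration approach to using complete auxiliary information from survey data. \emph{Journal of the American Statistical Association}, 96:185--193.

\end{thebibliography}

\end{document}
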